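# Optimal Rounding of the Basic SDP Relaxation for Sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Principal Component Analysis (SPCA) asks for a unit vector with at most $k$ non-zero entries that maximizes a quadratic form in $d$ variables. Del Pia and Zhou round a solution $W$ of its basic SDP relaxation with ratio $O((1+\rho)\log d)$, where $\rho=(\sum_i\sqrt{W_{ii}})^2/k$. We remove the dependence on $d$ and determine the optimal dependence on $\rho$, including the leading constant. For positive semidefinite inputs we obtain the ratio $(1+o(1))\rho/(2\log\rho)$. For inputs with non-negative diagonal we obtain $\frac{k}{k-1}(\frac2\pi\rho+1.37)$. Both leading terms are matched by integrality gaps, and under the Small-Set Expansion Hypothesis it is NP-hard to improve either one. For positive semidefinite inputs, we also improve the ratio $O(r\log d)$ to $O(\sqrt{r/\log(r+1)})$ when $W$ has rank $r$, and the ratio $O(\log^2d)$ to a constant when the eigenvalues of $W$ decay exponentially. On these inputs the worst-case integrality gap is $d^{1/3}$ up to logarithmic factors.

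*Key words:* Sparse PCA, Semidefinite programming, Randomized rounding, Hardness of approximation

## 1 Introduction

Principal Component Analysis summarizes a $d\times d$ covariance matrix $A$ by a direction of maximum variance. Such a direction usually involves every feature, which makes it hard to interpret. Sparse Principal Component Analysis allows only $k$ features:
$$\mathrm{OPT}:=\max\ x^\top Ax\quad\text{s.t. } \|x\|_2=1,\ \|x\|_0\le k.\tag{SPCA}$$
The problem is NP-hard. For $A\succeq0$, Chan, Papailiopoulos and Rubinstein [4] approximate it within $\min\{\sqrt k,d/k\}\le d^{1/3}$. Its basic semidefinite relaxation [8] is
$$\mathrm{SDP}:=\max\ \operatorname{tr}(AW)\quad\text{s.t. }\operatorname{tr}(W)=1,\ \|W\|_1\le k,\ W\succeq0,\tag{SPCA-SDP}$$
where $\|W\|_1=\sum_{i,j}|W_{ij}|$.

Del Pia and Zhou [10] showed that the cost of rounding a solution $W$ is controlled by
$$\rho:=\frac{\mathrm{SSR}(W)^2}{k},\qquad \mathrm{SSR}(W):=\sum_{i=1}^d\sqrt{W_{ii}}.$$
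One always has $\rho\le d/k$, and $\rho$ is a small constant in most of their experiments. Their main theorem assumes $A\succeq0$ and $k=\Omega(\log(d/k)+\log\log d)$. It gives the expected ratio $O((1+\rho)\log d)$, conditionally on an event of high probability. A version with an additive error holds when $A$ only has a non-negative diagonal.

**Our contributions.** We find the asymptotically best guarantees of this type. All of them hold against $\operatorname{tr}(AW)$, so they also bound the integrality gap $\mathrm{SDP}/\mathrm{OPT}$. They have no additive error and hold for every $k\ge2$.

| Setting | Ratio in [10] | Ratio in this paper |
|---|---|---|
| $A\succeq0$, $\rho=O(1)$ | $O(\log d)$ | $O(1)$ |
| $A\succeq0$, $\rho\to\infty$ | $O(\rho\log d)$ | $(1+o(1))\,\rho/(2\log\rho)$ |
| Non-negative diagonal | $O((1+\rho)\log d)$, additive error | $\frac{k}{k-1}(\frac2\pi\rho+1.37)$ |
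| $A\succeq0$, $W$ of rank $r$ | $O(r\log d)$ | $O(\sqrt{r/\log(r+1)})$ |
| $A\succeq0$, eigenvalues of $W$ decay exponentially | $O(\log^2d)$ | $O(1)$ |

*Optimal leading constants.* Under the Small-Set Expansion Hypothesis (SSEH), it is NP-hard to improve the leading terms $\rho/(2\log\rho)$ and $2\rho/\pi$, whether or not an algorithm uses the relaxation. In particular, for $A\succeq0$ and $k=\delta d$, the approximation threshold of (SPCA) is $(1+o(1))/(2\delta\log(1/\delta))$ as $\delta\to0$. The same lower bounds hold unconditionally for the integrality gap.

*The worst-case integrality gap.* For $A\succeq0$, the largest gap in dimension $d$ lies between $\Omega(d^{1/3}/\log^{2/3}d)$ and $O(d^{1/3}/\log^{1/3}d)$. As a function of $k$ alone, or of the rank $r$ alone, its exponent is $1/2$.

**Organization of this paper.** Section 2 reviews related work. Section 3 presents the algorithms and their guarantees, and Section 4 presents the lower bounds. The longer proofs are in Appendices A and B.

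**Notation.** Throughout, $A\ne0$ is symmetric with non-negative diagonal, and $2\le k\le d$. The case $k=1$ is trivial. Logarithms are natural, and $c,C$ denote positive absolute constants. We write $\lambda_j(W)$ for the $j$-th largest eigenvalue of $W$.

For non-empty $S\subseteq[d]$, let $\operatorname{val}(S):=\lambda_1(A_{S,S})$. Our algorithms return a set $S$ with $|S|\le k$, and a leading eigenvector of $A_{S,S}$ then gives a feasible solution of value $\operatorname{val}(S)$. We treat real arithmetic, eigenvector computations and Gaussian sampling as exact.

A matrix $W$ is *admissible* if it is feasible for (SPCA-SDP) and $\operatorname{tr}(AW)\ge\mathrm{OPT}/2$. Since $\mathrm{OPT}\ge\max_{i,j}|A_{ij}|$, every feasible solution within an additive $\frac12\max_{i,j}|A_{ij}|$ of the optimum is admissible.

## 2 Related work

We first discuss relaxations. For $A\succeq0$, the gap of (SPCA-SDP) was known to be at most $\min\{k,d/k\}\le\sqrt d$ [4, 16]. The lower bound in [4] is $\exp\exp(\Omega(\sqrt{\log\log d}))$. The rounding in [5] may exceed the sparsity budget. Gaps of other relaxations are studied in [6, 7], and the bound in [7] for a penalized problem already involves a Gaussian tail integral. Krauthgamer, Nadler and Vilenchik [15] showed that (SPCA-SDP) nearly attains the top eigenvalue on certain sample covariance matrices. Our gap instances are a variant of theirs, with parameters chosen for the worst case.

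We next discuss hardness. Under SSEH, no constant ratio is possible for all $k$ [4], but that result does not locate the threshold for a given $k/d$. For Densest $k$-Subgraph with $k=\delta d$, Ghoshal and Lee [13] found the threshold $\Theta(1/(\delta\log(1/\delta)))$ under SSEH, up to constant factors. Recent progress on the related $2\to q$ norm appears in [14].

Finally, we use several known techniques. Applying a function to Gaussian projections of an SDP solution is the RPR² method [12], and discarding a positive semidefinite remainder follows [1]. Lemma 1 is a form of the known comparison between sparsity and $\ell_1$ constraints [11], and its proof uses Maurey's sampling argument [17]. Proposition 3 is inspired by the column truncation in [4]. Gaining a factor $\sqrt{\log r}$ from many random directions goes back to [2]. Our reduction combines the squared adjacency matrix of [4], tuples of vertices as in [18, 19], and a central limit argument as in [3].

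## 3 Rounding algorithms for SPCA

The algorithm of [10] selects indices independently, using only the diagonals of $W$ and $A$. We use the correlations in $W$ as well. We first construct a possibly dense vector $x$ for which $x^\top Ax$ is large compared with
$$\nu(x):=\|x\|_2^2+\frac{\|x\|_1^2}{k},$$
and then sparsify it. Put $\omega:=1$ if $A\succeq0$, and $\omega:=k/(k-1)$ otherwise.

When $A\succeq0$, write $A=B^\top B$ and let $b_1,\dots,b_d$ be the columns of $B$. For a vector $y$, let $S(y)$ consist of $k$ indices with the largest values of $|b_i^\top y|$. For every non-negative $u\in\mathbb R^d$,
$$\sum_iu_i(b_i^\top y)^2\le\max\Big\{\|u\|_\infty,\frac{\|u\|_1}{k}\Big\}\operatorname{val}(S(y))\,\|y\|_2^2.\tag{1}$$
Indeed, if $u$ is scaled so that the maximum equals one, then the left side is at most $\sum_{i\in S(y)}(b_i^\top y)^2$.

**Lemma 1.** *Given $x\neq0$, one can find in deterministic polynomial time a set $S$ with $|S|\le k$ and $x^\top Ax\le\omega\operatorname{val}(S)\,\nu(x)$.*

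*Proof.* We may assume $x^\top Ax>0$. Suppose first that $A\succeq0$. Let $y=Bx$ and $u_i=|x_i|/(|x_i|+\|x\|_1/k)$. Then $\|u\|_\infty\le1$, $\|u\|_1\le k$ and $\sum_{i:x_i\ne0}x_i^2/u_i=\nu(x)$. By Cauchy–Schwarz and (1),
$$\|y\|_2^4=\Big(\sum_ix_i\,b_i^\top y\Big)^2\le\nu(x)\operatorname{val}(S(y))\,\|y\|_2^2.$$
Since $\|y\|_2^2=x^\top Ax$, we can take $S=S(y)$.

Otherwise, let $z$ be the average of $k$ independent vectors, each equal to $\operatorname{sign}(x_i)\|x\|_1e_i$ with probability $|x_i|/\|x\|_1$. The vector $z$ is non-zero and $k$-sparse, and
$$\mathbb E\,zz^\top=\Big(1-\frac1k\Big)xx^\top+\frac{\|x\|_1}{k}\operatorname{Diag}(|x_1|,\dots,|x_d|).$$
Hence $\mathbb E\,z^\top Az\ge x^\top Ax/\omega$ and $\mathbb E\|z\|_2^2\le\nu(x)$. For $\theta=x^\top Ax/(\omega\nu(x))$ this gives $\mathbb E\,z^\top(A-\theta I)z\ge0$. Conditional expectations of this quadratic form are computable in polynomial time. Fix the $k$ vectors one at a time without decreasing the conditional expectation, and let $S$ be the support of the result. ∎

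Our first algorithm applies Lemma 1 to a soft-thresholded Gaussian vector.

> **Algorithm 1** (Gaussian thresholding). *Input:* $A,W,k$, a threshold $t\ge0$, an integer $N$.
> 1. Record the candidate $\{i\}$, where $i$ maximizes $A_{ii}$.
> 2. Repeat $N$ times: draw $\xi\sim\mathcal N(0,W)$ and set $x_i=\operatorname{sign}(\xi_i)\max\{|\xi_i|-t\sqrt{W_{ii}},0\}$. If $x\neq0$, record the set that Lemma 1 gives for $x$.
> 3. Return a candidate $S$ of largest value.

### 3.1 Approximation guarantees

The following is our main theorem. Its proof is in Appendix A.1.

**Theorem 2.** *Let $W$ be admissible and let $\epsilon\in(0,1)$. Choose $t$ and $R$ in one of two ways.*

*(a) For any $A$ with non-negative diagonal, take $t=0$ and*
$$R=\omega\Big(\frac2\pi\rho+2-\frac2\pi\Big).$$

*(b) For $A\succeq0$ and $\rho\ge e$, take $t=\sqrt{2\log\rho-3\log\log\rho}$ and*
$$R=\frac{\rho}{2\log\rho-3\log\log\rho}\Big(1+\frac{16}{\log\rho}\Big).$$

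*Then, with probability at least $1-\exp(-c\epsilon^2N/(1+\rho)^5)$, Algorithm 1 returns a set $S$ with*
$$\operatorname{val}(S)\ge(1-\epsilon)\operatorname{tr}(AW)/R.$$

**Remark.** The main theorem of [10] concerns a single run, in expectation. For $A\succeq0$, $t=0$ and $N=1$, our algorithm satisfies
$$\mathbb E\operatorname{val}(S)\ge\frac{\operatorname{tr}(AW)}{\rho+\pi-1}.$$
To see this, write $x^\top Ax=\operatorname{tr}(AW)\sum_ja_jg_j^2$, with standard normal $g_j$ and weights $a_j\ge0$ that sum to one. Concavity gives $(\sum_ja_jg_j^2)^{1/2}\ge\sum_ja_j|g_j|$, so $(\mathbb E\sqrt{x^\top Ax})^2\ge\frac2\pi\operatorname{tr}(AW)$. By Lemma 1 and Cauchy–Schwarz, $\mathbb E\operatorname{val}(S)\ge(\mathbb E\sqrt{x^\top Ax})^2/\mathbb E\nu(x)$. Finally, $\mathbb E\nu(x)\le2+\frac2\pi(\rho-1)$ by (4) below.

When $\rho$ is large, it is better to sparsify the columns $w_1,\dots,w_d$ of $W$. Define
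$$\ell_i:=\|w_i\|_1+1/d,\qquad \ell(I):=\sum_{i\in I}\ell_i,$$
so that $\ell([d])\le 2k$. The *basic candidates* are the singletons, together with the sets that Lemma 1 gives for the non-zero columns $w_i$.

**Proposition 3.** *Let $A\succeq0$ and let $W$ be feasible. If every basic candidate has value at most $\Lambda$, then*
$$\sum_i\frac{\|Bw_i\|_2^2}{\ell_i}\le2\Lambda\qquad\text{and}\qquad\operatorname{tr}(AW)\le2\sqrt k\,\Lambda.\tag{2}$$

*Proof.* Let $D=\operatorname{Diag}(\ell_1,\dots,\ell_d)$. Diagonal dominance gives $W\preceq D$. Hence $\sqrt WD^{-1}\sqrt W\preceq I$, and $\sum_i\|w_i\|_2^2/\ell_i=\operatorname{tr}(WD^{-1}W)\le1$. Also $\sum_i\|w_i\|_1^2/\ell_i\le k$. Thus $\sum_i\nu(w_i)/\ell_i\le2$, and Lemma 1 gives the first inequality. For the second, Cauchy–Schwarz gives
$$\operatorname{tr}(AW)=\sum_ib_i^\top Bw_i\le\Big(\sum_i\ell_iA_{ii}\Big)^{1/2}(2\Lambda)^{1/2}\le2\sqrt k\,\Lambda.\qquad∎$$

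**Corollary 4.** *Let $A\succeq0$ and let $W$ be admissible. In randomized polynomial time one can find, with high probability, a solution whose value is within a factor*
$$O\Big(\min\Big\{1+\frac{\rho}{\log(2+\rho)},\ \sqrt k\Big\}\Big)=O\big((d/\log d)^{1/3}\big)$$
*of $\operatorname{tr}(AW)$.*

*Proof.* The first bound combines Theorem 2 and Proposition 3. If $\rho\le d^{1/4}$, the first term of the minimum is $O(d^{1/4})$. Otherwise it is $O(d/(k\log d))$, and we use $\min\{a,b\}\le(ab^2)^{1/3}$. ∎

### 3.2 Assumptions on $W$ yielding a small ratio

It is shown in [10] that $\rho\le r$ when $W$ has rank $r$, and that $\rho=O(\log d)$ when its eigenvalues decay exponentially. One can insert these estimates into Theorem 2, but a direct use of the spectrum gives much more.

**Theorem 5.** *Let $A\succeq0$ and let $W$ be feasible. Suppose that $\lambda_{r+j}(W)\le q^j$ for all $1\le j\le d-r$, where $r\ge1$ is an integer and $q\in[0,1)$. Put*
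$$K:=\sqrt{\frac{r}{\log(r+1)}}+\frac1{\sqrt{1-q}}.$$
*Then Algorithm 2 below runs in time polynomial in $d$ and $N$. With probability at least $1-d(3/4)^N$, it returns a set $S$ with $\operatorname{val}(S)\ge c\operatorname{tr}(AW)/K$.*

The case $q=0$ covers solutions of rank $r$. The case $r=1$ covers the assumption $\lambda_j(W)\le q^{j-1}\lambda_1(W)$ of [10], and gives a constant ratio for each fixed $q$.

The algorithm groups the indices by the size of $\ell_i$. Note that $K>2$. Let $M_1=K$ and $M_{a+1}=M_a^2$, and partition $[d]$ into the classes
$$I_0=\{i:\ell_i>1/K\},\qquad I_a=\{i:M_a^{-2}<\ell_i\le M_a^{-1}\}\quad(a\ge1).$$
Since $\ell_i\ge1/d$, a non-empty class with $a\ge1$ has $M_a\le d$. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $W$, in order of decreasing eigenvalue. For $a\ge1$, set
$$r_a=\lceil10K^2\log M_a\rceil,\qquad E_a=\operatorname{span}\{Bv_j:j\le\min\{r_a,d\}\}.$$
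A class with smaller weights needs more eigenvectors, but it can also be split among more random directions. These two effects cancel, which removes the dependence on $d$.

> **Algorithm 2** (Spectral rounding). *Input:* $A=B^\top B$, $W,k,K$, an integer $N$.
> 1. Record the basic candidates.
> 2. For each non-empty $I_a$ with $a\ge0$, record $S(y)$, where $y$ is a leading eigenvector of $\sum_{i\in I_a}b_ib_i^\top$.
> 3. For each non-empty $I_a$ with $a\ge1$, draw $N\lceil\sqrt{M_a}\rceil$ independent standard Gaussian vectors $y$ in $E_a$, and record each $S(y)$.
> 4. Return a candidate $S$ of largest value.

Theorem 5 is proved in Appendix A.2.

## 4 Optimality of the guarantees

We now show that the leading terms in Theorem 2 cannot be improved. The proofs are in Appendix B.

Let $G$ be the normalized adjacency matrix of a regular graph on $n$ vertices, and put $e(S):=\mathbf 1_S^\top G\mathbf 1_S$. We use the hypothesis of Raghavendra and Steurer [18] in the form stated in [4].

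**Hypothesis (SSEH).** *For every $\eta>0$ there is $\mu>0$ such that it is NP-hard to distinguish the following cases.*

- *Yes: some $S$ with $|S|=\mu n$ has $e(S)\ge(1-\eta)|S|$.*
- *No: every $S$ with $|S|\le2\mu n$ has $e(S)\le\eta|S|$.*

For a standard normal variable $g$, define $t_\delta$ by $\mathbb P(|g|>t_\delta)=\delta$, and let
$$\psi(\delta):=\mathbb E\big[g^2\mathbf 1_{\{|g|>t_\delta\}}\big].$$
The usual Gaussian tail estimates give $\psi(\delta)=(2+o(1))\,\delta\log(1/\delta)$ as $\delta\to0$.

**Theorem 6.** *Assume SSEH and fix a rational $\delta\in(0,1/2]$. On instances with $k=\delta d$, it is NP-hard to approximate (SPCA) within any constant factor smaller than*

*(a) $2/(\pi\delta)$, when $A$ has non-negative diagonal;*

*(b) $1/\psi(\delta)$, when $A\succeq0$.*

On these instances every feasible $W$ has $\rho\le1/\delta$. Therefore, under SSEH, a guarantee that is a non-decreasing function of $\rho$ cannot have a smaller leading term than the one in Theorem 2. Moreover, $\omega\to1$ as $d$ grows. So the approximation threshold for $k=\delta d$ lies in $[\frac{2}{\pi\delta},\frac{2}{\pi\delta}+1.37]$ in case (a), and equals $(1+o(1))/(2\delta\log(1/\delta))$ in case (b).

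The lower bounds for the relaxation itself need no hypothesis.

**Theorem 7.**

*(a) Fix a rational $\delta\in(0,1/2]$. Over instances with $k=\delta d$, the supremum of $\mathrm{SDP}/\mathrm{OPT}$ is at least $2/(\pi\delta)$ for matrices with non-negative diagonal, and at least $1/\psi(\delta)$ for positive semidefinite matrices.*

*(b) Let $h$ be a sufficiently large integer, let $k\ge h^2/\log h$, and let $d=hk$. There is $A\succeq0$ such that $\mathrm{SDP}/\mathrm{OPT}\ge ch/\log h$ and (SPCA-SDP) has an optimal solution of rank $r=h^2$.*

**Remark.** For $k=\lceil h^2/\log h\rceil$, the gap in (b) is simultaneously
$$\Omega\big(d^{1/3}/\log^{2/3}d\big),\qquad\Omega\big(\sqrt{k/\log k}\big),\qquad\Omega\big(\sqrt r/\log r\big).$$
Padding with zeros extends the first bound to all large $d$. Thus, as bounds against the SDP value, Corollary 4, Proposition 3 and the rank case of Theorem 5 are tight up to factors $\log^{1/3}d$, $\sqrt{\log k}$ and $\sqrt{\log r}$, respectively. We leave these three factors open. Part (b) does not restrict algorithms that are analyzed against a stronger upper bound.

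## A Proofs in Section 3

### A.1 Proofs in Section 3.1

*Proof of Theorem 2.* Consider one iteration. Let $\sigma_i=\sqrt{W_{ii}}$. Indices with $\sigma_i=0$ contribute nothing, so we omit them. The variables $g_i=\xi_i/\sigma_i$ are standard normal, with correlations $C_{ij}=W_{ij}/(\sigma_i\sigma_j)$. We have $x_i=\sigma_if(g_i)$, where $f(s)=\operatorname{sign}(s)\max\{|s|-t,0\}$. For a standard normal $g$, put
$$\alpha=\mathbb E\,gf(g),\qquad\beta=\mathbb Ef(g)^2,\qquad\gamma=\mathbb E|f(g)|.$$

**Expected objective value.** Since $\mathbb E[g_j\mid g_i]=C_{ij}g_i$, the variable $f(g_i)-\alpha g_i$ is uncorrelated with every $g_j$. Hence
$$\mathbb E\,xx^\top=\alpha^2W+\mathbb E(x-\alpha\xi)(x-\alpha\xi)^\top.$$
The last matrix is positive semidefinite, and it vanishes when $t=0$. In both cases (a) and (b), therefore,
$$\mathbb E\,x^\top Ax\ge\alpha^2\operatorname{tr}(AW).\tag{3}$$

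**Expected value of $\nu(x)$.** Let $a_0,a_1,\dots$ be the coefficients of $|f|$ in the orthonormal Hermite basis. Then $a_0=\gamma$ and $\sum_la_l^2=\beta$, so
$$\mathbb E|f(g_i)||f(g_j)|=\sum_{l\ge0}a_l^2C_{ij}^l\le\gamma^2+(\beta-\gamma^2)|C_{ij}|.$$
Multiply by $\sigma_i\sigma_j$, sum over $i,j$, and use $\|W\|_1\le k$. This gives $\mathbb E\|x\|_1^2\le\gamma^2\rho k+(\beta-\gamma^2)k$. Since $\mathbb E\|x\|_2^2=\beta$, we obtain
$$\mathbb E\,\nu(x)\le2\beta+(\rho-1)\gamma^2.\tag{4}$$

**The two thresholds.** We claim that in both cases
$$\mathbb E\,\nu(x)\le\frac{\alpha^2R}{\omega},\qquad\mathbb Ef(g)^4\le C(1+\rho)^3\alpha^4.\tag{5}$$
In case (a), this follows from (4), because $\alpha=\beta=1$, $\gamma^2=2/\pi$ and $\mathbb Ef(g)^4=3$.

In case (b), let $p=\mathbb P(|g|>t)$. Integration by parts gives $\alpha=\mathbb Ef'(g)=p$. For $s\ge0$ we have $\mathbb P(|g|>t+s)\le pe^{-ts}$. Integrating this bound gives
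$$\gamma\le p/t,\qquad\beta\le2p/t^2,\qquad\mathbb Ef(g)^4\le24p/t^4.$$
For $\rho\ge e$ one has $1\le t^2\le2\log\rho$. The standard lower bound on the Gaussian tail then yields
$$p\ge\frac{2t}{1+t^2}\cdot\frac{e^{-t^2/2}}{\sqrt{2\pi}}\ge\frac{(\log\rho)^{3/2}}{\sqrt{2\pi}\,t\rho}\ge\frac{\log\rho}{4\rho}.$$
Thus $\mathbb E\nu(x)/\alpha^2\le(\rho+4/p)/t^2\le R$, and $\mathbb Ef(g)^4/\alpha^4\le24(4\rho)^3$. This proves (5).

**Probability of success.** Let
$$Z=x^\top Ax-(1-\epsilon)\frac{\omega\operatorname{tr}(AW)}{R}\,\nu(x).$$
If $Z>0$, then $x\neq0$ and Lemma 1 produces a set of the required value. By (3) and (5), $\mathbb EZ\ge\epsilon\alpha^2\operatorname{tr}(AW)$. By Lemma 1 and admissibility,
$$Z\le x^\top Ax\le2\,\mathrm{OPT}\,\nu(x)\le4\operatorname{tr}(AW)\,\nu(x).$$
Minkowski's inequality gives $\mathbb E\nu(x)^2\le(1+\rho)^2\,\mathbb Ef(g)^4$. By Cauchy–Schwarz and (5),
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb E\max\{Z,0\}^2}\ge\frac{\epsilon^2\alpha^4}{16\,\mathbb E\nu(x)^2}\ge\frac{c\epsilon^2}{(1+\rho)^5}.$$
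The $N$ iterations are independent, and the theorem follows. ∎

### A.2 Proofs in Section 3.2

*Proof of Theorem 5.* There are at most $d$ non-empty classes, and each needs at most $N\lceil\sqrt d\rceil$ samples. So the running time is polynomial.

Let $\Lambda$ be the value returned. For $a\ge1$, let $P_a$ be the orthogonal projection onto $E_a$, and let $W_a=\sum_{j>r_a}\lambda_j(W)v_jv_j^\top$. Put $P_0=0$ and $W_0=W$. Then $(I-P_a)BW=(I-P_a)BW_a$ for every $a\ge0$. Hence $\operatorname{tr}(AW)=\sum_ib_i^\top Bw_i=X+Y$, where
$$X=\sum_{a\ge1}\sum_{i\in I_a}(P_ab_i)^\top Bw_i,\qquad Y=\sum_{a\ge0}\sum_{i\in I_a}b_i^\top(I-P_a)BW_ae_i.$$
Below, only non-empty classes are considered. We will use that $\sum_{a\ge1}M_a^{-1/2}\le C$, which holds because $M_1>2$ and $M_{a+1}=M_a^2$.

**Bound on $Y$.** Since $\log(r+1)\le\sqrt r$, we have $r\le K^4$, and so $r+1\le K^5$. Thus $r\le K^2\log(r+1)\le5K^2\log K$. For $a\ge1$ it follows that $r_a-r\ge5K^2\log M_a$. Using $q\le e^{-(1-q)}$ and $1/(1-q)\le K^2$, we get
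$$\operatorname{tr}(W_a)\le\frac{q^{r_a-r}}{1-q}\le K^2M_a^{-5}\le M_a^{-3}.$$

From $\ell([d])\le2k$ we get $|I_0|\le2kK$ and $|I_a|\le2kM_a^2$. Apply (1) to the indicator vector of a class and to the vector $y$ of step 2. This gives $\operatorname{val}(I_0)\le2K\Lambda$ and $\operatorname{val}(I_a)\le2M_a^2\Lambda$ for $a\ge1$.

Let $\Pi_a$ be the coordinate projection onto $I_a$. The contribution of $I_a$ to $Y$ is a Frobenius inner product, and since $W_a\preceq W$ it satisfies
$$\big\langle B\Pi_a\sqrt{W_a},\,(I-P_a)B\sqrt{W_a}\big\rangle\le\sqrt{\operatorname{val}(I_a)\operatorname{tr}(W_a)}\,\sqrt{\operatorname{tr}(AW)}.$$
Summing over the classes gives
$$Y\le\Big(\sqrt{2K}+\sum_{a\ge1}\sqrt{2/M_a}\Big)\sqrt{\Lambda\operatorname{tr}(AW)}\le C\sqrt{K\Lambda\operatorname{tr}(AW)}.\tag{6}$$

**Bound on $X$.** We use two standard facts, valid for every $T\ge2$. The maximum of $T$ independent $\chi^2_1$ variables is at least $c\log T$ with probability at least $3/4$. The maximum of $T$ independent $\chi_n^2$ variables is at most $C(n+\log T)$ with probability at least $3/4$.

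Fix $a\ge1$, let $T=\lceil\sqrt{M_a}\rceil$, and consider a batch $y_1,\dots,y_T$ of vectors from step 3. Call $i\in I_a$ *good* if $\max_s(b_i^\top y_s)^2\ge c\|P_ab_i\|_2^2\log T$. Each index is good with probability at least $3/4$. Give index $i$ the weight $\ell_i\|P_ab_i\|_2^2$. By Markov's inequality, the good indices carry at least half of the total weight with probability at least $1/2$. So, with probability at least $1/4$, this holds together with $\max_s\|y_s\|_2^2\le C(r_a+\log T)$.

On this event, split $I_a$ into $T$ parts according to the index $s$ that maximizes $(b_i^\top y_s)^2$. Apply (1) to each part, with the weights $\ell_i\le1/M_a$, and add the results:
$$\frac{c\log T}2\sum_{i\in I_a}\ell_i\|P_ab_i\|_2^2\le\sum_{i\in I_a}\ell_i\max_s(b_i^\top y_s)^2\le C(r_a+\log T)\,\Lambda\Big(\frac T{M_a}+\frac{\ell(I_a)}k\Big).$$
Here $\log T\ge\frac12\log M_a$, $r_a\le11K^2\log M_a$ and $T\le2\sqrt{M_a}$. After enlarging $C$,
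$$\sum_{i\in I_a}\ell_i\|P_ab_i\|_2^2\le CK^2\Lambda\Big(M_a^{-1/2}+\frac{\ell(I_a)}k\Big).\tag{7}$$

Step 3 draws $N$ independent batches for each class. Hence (7) holds for all classes with probability at least $1-d(3/4)^N$. The right sides of (7) sum to $O(K^2\Lambda)$. By Cauchy–Schwarz and (2),
$$X\le\Big(\sum_{a\ge1}\sum_{i\in I_a}\ell_i\|P_ab_i\|_2^2\Big)^{1/2}(2\Lambda)^{1/2}\le CK\Lambda.$$
Together with (6), this gives $\operatorname{tr}(AW)\le CK\Lambda+C\sqrt{K\Lambda\operatorname{tr}(AW)}$. Therefore $\operatorname{tr}(AW)=O(K\Lambda)$. ∎

## B Proofs in Section 4

Both theorems rest on matrices for which the entries of every vector in the image look Gaussian. Let $\mathcal W_2$ denote the quadratic Wasserstein distance, that is, the least $L^2$ distance over all couplings. Convergence in $\mathcal W_2$ is equivalent to weak convergence together with convergence of second moments [20, Theorem 6.9].

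Call a matrix $Q\in\mathbb R^{d\times n}$ with operator norm $\|Q\|_2\le1$ *$\kappa$-Gaussian* if the following holds. For every $y$ with $\|y\|_2\le1$, a uniformly random entry of $\sqrt d\,Qy$ is within $\mathcal W_2$-distance $\kappa$ of $\mathcal N(0,\|Qy\|_2^2)$.

Let $\kappa\in(0,1/4)$, let $k=\delta d$, and let $Q$ be any matrix with $\|Q\|_2\le1$. We associate two instances with $Q$. The first is $(A,k)$ with $A=QQ^\top$. For the second, let $H=\lceil\kappa^{-2}\rceil$ and $L=H^2$. Let $F=I_d\otimes\mathbf 1_L/\sqrt L$ be the isometry that splits each coordinate into $L$ equal ones. Define
$$A'=F\big(I-H(I-A)\big)F^\top+\frac1HI,\qquad k'=Lk.$$
The matrix $A'$ has order $Ld$, so the sparsity fraction is still $\delta$. Its diagonal entries are at least $-H/L+1/H=0$. We write $\mathrm{OPT}'$ and $\mathrm{SDP}'$ for the optimal values of $(A',k')$. The maps $x\mapsto Fx$ and $W\mapsto FWF^\top$ preserve feasibility, so
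$$\mathrm{OPT}'\ge1-H(1-\mathrm{OPT}),\qquad\mathrm{SDP}'\ge1-H(1-\mathrm{SDP}).\tag{8}$$

**Lemma 8.** *If $Q$ is $\kappa$-Gaussian, then*
$$\mathrm{OPT}\le\big(\sqrt{\psi(\delta)}+\kappa\big)^2,\qquad\mathrm{OPT}'\le\frac{\delta}{(\sqrt{2/\pi}-3\kappa)^2}+\kappa^2.$$

*Proof.* Let $|S|=k$ and $\|y\|_2=1$. Let $X$ be the entry of $\sqrt d\,Qy$ at a uniformly random index, and let $\mathcal E$ be the event that this index lies in $S$. Couple $X$ with $\|Qy\|_2\,g$, where $g$ is standard normal, at $L^2$ distance at most $\kappa$. Since $\mathbb P(\mathcal E)=\delta$,
$$\|(Qy)_S\|_2=(\mathbb EX^2\mathbf 1_{\mathcal E})^{1/2}\le(\mathbb Eg^2\mathbf 1_{\mathcal E})^{1/2}+\kappa\le\sqrt{\psi(\delta)}+\kappa.$$
Maximizing over $y$ and $S$ proves the first bound.

For the second bound, let $x$ be a $k'$-sparse unit vector, and let $u=F^\top x$. Then $\|u\|_1\le\|x\|_1/\sqrt L\le\sqrt k$, and
$$x^\top A'x\le\|u\|_2^2-Hu^\top(I-A)u+\kappa^2.$$
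We may assume that the first two terms have a positive sum. Since $0\preceq A\preceq I$, this implies $\|u-Au\|_2^2\le u^\top(I-A)u\le\kappa^2\|u\|_2^2$.

Apply the $\kappa$-Gaussian property to $y=Q^\top u/\|u\|_2$, and compare first absolute moments. This gives $\|Au\|_1/\sqrt d\ge\sqrt{2/\pi}\,\|Au\|_2-\kappa\|u\|_2$. Therefore
$$\sqrt\delta\ge\frac{\|u\|_1}{\sqrt d}\ge\frac{\|Au\|_1}{\sqrt d}-\kappa\|u\|_2\ge\big(\sqrt{2/\pi}-3\kappa\big)\|u\|_2.$$
The claim now follows from $x^\top A'x\le\|u\|_2^2+\kappa^2$. ∎

As $\kappa\to0$, the two bounds tend to $\psi(\delta)$ and $\pi\delta/2$.

Next we record what the No case of SSEH says about the vectors $Gy$. We may assume that $\mu n$ is an integer, since otherwise the Yes case cannot occur. We may also assume $\mu n\ge2$ and $\eta<1$.

**Lemma 9.** *In the No case, $\mu\le2\eta$. Moreover, if $M\ge1$ and $|T|\le M\mu n$, then $\|(Gy)_T\|_2^2\le9M\sqrt\eta\,\|y\|_2^2$ for every $y$.*

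*Proof.* We first show that
$$e(U)\le2M\eta|U|\qquad\text{whenever }M\ge1\text{ and }|U|\le M\mu n.\tag{9}$$
This is immediate if $|U|\le s:=\mu n$. Otherwise, a random $s$-element subset of $U$ contains any given pair of elements of $U$ with probability at least $s^2/(2|U|^2)$. Hence $e(U)s^2/(2|U|^2)\le\eta s$, which gives (9). Taking $U=[n]$ and $M=1/\mu$ shows that $\mu\le2\eta$.

Next we apply the usual Cheeger argument to a non-empty $U$ as in (9). Let $\lambda=\|G_{U,U}\|_2$. By Perron–Frobenius, there is a unit vector $x\ge0$ supported on $U$ with $x^\top Gx=\lambda$. Apply (9) to the level sets $\{i:x_i^2>\theta\}$ and integrate over $\theta>0$. Together with Cauchy–Schwarz, this gives
$$1-2M\eta\le\frac12\sum_{i,j}G_{ij}|x_i^2-x_j^2|\le\sqrt{(1-\lambda)(1+\lambda)}.$$
Hence $\|G_{U,U}\|_2^2\le4M\eta$. If $2M\eta>1$, this bound is trivial.

Finally, let $x$ be any unit vector supported on $T$. Then $\|Gx\|_1\le\sqrt{|T|}$. Let $U$ consist of $T$ and all indices $j$ with $|(Gx)_j|>\sqrt{\eta/|T|}$. Then $|U|\le2|T|/\sqrt\eta$, and the squared entries of $Gx$ outside $U$ sum to at most $\sqrt\eta$. The previous paragraph, with $2M/\sqrt\eta$ in place of $M$, gives
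$$\|Gx\|_2^2\le\|G_{U,U}\|_2^2+\sqrt\eta\le9M\sqrt\eta.$$
Since $G$ is symmetric, the lemma follows by transposition. ∎

*Proof of Theorem 6.* Fix $\kappa\in(0,1/4)$.

**Parameters.** There is $\tau\in(0,1)$ with the following property. If independent centered variables are bounded by $\tau$ in absolute value and have total variance $s^2\le1$, then their sum is within $\mathcal W_2$-distance $\kappa/2$ of $\mathcal N(0,s^2)$. Otherwise, take counterexamples with $\tau\to0$, and pass to a subsequence along which $s$ converges. If the limit is zero, the distance tends to zero trivially. If it is positive, the distance tends to zero by Lindeberg's theorem and the convergence of second moments. Either case is a contradiction.

Let $M=2/(\tau^2\delta)$. Choose $\eta>0$ so small that
$$2\eta\le\delta,\qquad 2H\eta\le\kappa,\qquad 9M\sqrt\eta\le(\kappa/4)^2.$$
Let $\mu$ be given by SSEH. We may assume $\mu\le2\eta$, since otherwise Lemma 9 leaves no No instances. Then $m:=\lfloor\delta/\mu\rfloor$ satisfies $m\ge\delta/(2\mu)$.

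**Construction.** We create one coordinate for each tuple $(v_1,\dots,v_m,\varepsilon_1,\dots,\varepsilon_m)\in[n]^m\times\{\pm1\}^m$. We repeat all coordinates the same constant number of times, so that their total number $d$ makes $k=\delta d$ an integer. Define $J\in\mathbb R^{d\times n}$ by
$$(Ju)_{(v,\varepsilon)}=\sqrt{\frac n{dm}}\sum_{j=1}^m\varepsilon_ju_{v_j}.$$
Averaging over the signs shows that $J^\top J=I$. Let $Q=JG$, so that $\|Q\|_2\le1$. The associated matrices $A$ and $A'$ are rational. Since $m$ and $H$ are constants, both can be computed in polynomial time.

**Yes case.** Let $S$ be the set in the hypothesis, and let $x=J\mathbf 1_S/\sqrt{|S|}$. This unit vector vanishes on all tuples that avoid $S$. So it has at most $m\mu d\le k$ non-zero entries. Moreover,
$$x^\top Ax=\frac{\|G\mathbf 1_S\|_2^2}{|S|}\ge\Big(\frac{e(S)}{|S|}\Big)^2\ge1-2\eta.$$
By (8) and the choice of $\eta$, both $\mathrm{OPT}$ and $\mathrm{OPT}'$ are at least $1-\kappa$.

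**No case.** We show that $Q$ is $\kappa$-Gaussian. Let $\|y\|_2\le1$ and $u=Gy$, so that $\|Qy\|_2=\|u\|_2\le1$. A random entry of $\sqrt d\,Qy$ is
$$X=\sqrt{n/m}\,\sum_{j=1}^m\varepsilon_ju_{v_j},$$
where all $v_j$ and $\varepsilon_j$ are independent and uniform.

Let $T=\{v:|u_v|>\tau\sqrt{m/n}\}$. Then $|T|\le n/(\tau^2m)\le M\mu n$, so Lemma 9 gives $\|u_T\|_2\le\kappa/4$. Let $u'$ be $u$ with its entries in $T$ set to zero, and define $X'$ from $u'$ in the same way. The summands of $X'$ are independent, centered and bounded by $\tau$, and their total variance is $\|u'\|_2^2$. So $X'$ is within $\kappa/2$ of $\mathcal N(0,\|u'\|_2^2)$.

The $L^2$ distance between $X$ and $X'$ is $\|u_T\|_2\le\kappa/4$. The $\mathcal W_2$-distance between $\mathcal N(0,\|u'\|_2^2)$ and $\mathcal N(0,\|u\|_2^2)$ is also at most $\kappa/4$. By the triangle inequality, $Q$ is $\kappa$-Gaussian.

Thus Lemma 8 bounds $\mathrm{OPT}$ and $\mathrm{OPT}'$ in the No case. As $\kappa\to0$, the ratios between the Yes and No bounds tend to $1/\psi(\delta)$ and $2/(\pi\delta)$, respectively. ∎

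*Proof of Theorem 7.* Let $\Gamma$ be a $d\times n$ matrix of independent standard normal entries, where $(d/k)^2\le n\le d$. Put $Q=\Gamma(\Gamma^\top\Gamma)^{-1/2}$. Almost surely, $A=QQ^\top$ is an orthogonal projection of rank $n$. The matrix $W=A/n$ has trace one, and
$$\|W\|_1\le d\|W\|_F=d/\sqrt n\le k.$$
Since $\operatorname{tr}(AW)=1=\|A\|_2$, it is optimal. Hence $\mathrm{SDP}=1$, and $\mathrm{SDP}'\ge1$ by (8).

(a) Fix $n=\lceil\delta^{-2}\rceil$, and let $d\to\infty$ through values for which $k=\delta d$ is an integer. By the strong law of large numbers, almost surely $\Gamma^\top\Gamma/d\to I_n$, and the empirical distribution of the rows of $\Gamma$ converges to $\mathcal N(0,I_n)$ in $\mathcal W_2$. The same convergence therefore holds for the rows of $\sqrt d\,Q$.

Taking the inner product with a vector $y$ of norm at most one does not increase $\mathcal W_2$, and $\|Qy\|_2=\|y\|_2$. So, for every $\kappa>0$, the matrix $Q$ is $\kappa$-Gaussian once $d$ is large enough. Apply Lemma 8 and let $\kappa\to0$.

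(b) Take $n=h^2$, so that $n/d\le(\log h)/h$. We use the following bounds for an $a\times b$ standard Gaussian matrix [9, Theorem II.13]. Its largest singular value exceeds $\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$. If $a\ge b$, its smallest singular value is below $\sqrt a-\sqrt b-s$ with probability at most $e^{-s^2/2}$.

There are at most $(eh)^k$ sets $S$ of size $k$. By a union bound, for large $h$ the following two events occur together with positive probability:

- The smallest singular value of $\Gamma$ is at least $\sqrt d/2$.
- Every submatrix $\Gamma_S$ formed by $k$ rows satisfies $\|\Gamma_S\|_2\le\sqrt k+h+2\sqrt{k\log(eh)}$.

On this event, using $h^2\le k\log h$,
$$\mathrm{OPT}=\max_{|S|=k}\|Q_S\|_2^2\le\frac4d\max_{|S|=k}\|\Gamma_S\|_2^2\le\frac{Ck\log h}{d}=\frac{C\log h}{h}.\qquad∎$$
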